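# Size-independent Bounds for Probabilistic $p$-cuts in Networks with Independent Edge Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask into how many pieces a reliable network breaks when it does fail. The question arises from the chance-constrained network design model of Song and Luedtke, in which the right-hand side of a probabilistic graph cut inequality is determined by the tail of the number of connected components. We prove that there is an absolute constant $K$ with the following property. If the edges of an undirected graph fail independently, with arbitrary probabilities, and the graph is disconnected with probability $U$, then it has at least $p\ge2$ components with probability at most $(KU)^{p/2}$. The exponent is best possible for every $p$. Unlike the classical bound of this kind, ours does not involve the size of the graph. It follows that, for risk tolerances $\epsilon$ below an absolute threshold, replacing the chance constraint by the union bound over all cuts changes the tolerance by only $O(\epsilon^{3/2})$. The constant we obtain is very large, so the results are informative only when $U$ and $\epsilon$ are small.

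## 1 Introduction

We study the number of components of a graph whose edges fail at random. In the fully connected network design problem of Song and Luedtke [16], one selects a cheapest set of edges of a graph $G=(V,E)$ that stays connected with probability at least $1-\epsilon$. For $C\subseteq E$, let $F_p^C$ be the event that the surviving edges of $E\setminus C$ leave at least $p$ components. They call $C$ a *probabilistic graph cut* if $\mathbb P(F_2^C)>\epsilon$, and formulate the problem with the inequalities

$$\sum_{e\in C}x_e\ \ge\ p(C)-1,\qquad p(C):=\max\{p:\mathbb P(F_p^C)>\epsilon\}.\tag{1}$$

A set with $p(C)=p$ is a *probabilistic $p$-cut*.

The chance constraint concerns only $F_2^C$, whereas the strength of (1) depends on the events $F_p^C$ with $p\ge3$. How likely can these be, given the probability of $F_2^C$? For general failure distributions they can be equally likely, since all edges may fail together. The test instances of [16], however, are sampled from independent failures. For independent failures we show that

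$$\mathbb P(F_p^C)\le\big(K\,\mathbb P(F_2^C)\big)^{p/2}\qquad\text{for all }p\ge2,$$

where $K$ does not depend on $p$, the graph, or the failure probabilities.

The closest earlier result is the comparison with a cycle, which goes back to Lomonosov and Polesskii [13] and was used by Karger [11]; see also [9, Lemma 3.2]. Let $n=|V|$, let $U$ be the probability of disconnection, and let $\pi$ be the largest failure probability of a single cut. The comparison bounds the probability of at least $p$ components by $(n^2\pi)^{p/2}/p!$. When $\pi\le n^{-2-\delta}$ for a fixed $\delta>0$, Harris and Srinivasan [9, Proposition 3.5] deduce that the expected number of failed cuts is $\Theta(U)$. Karger [12] studies the transition near $\pi=n^{-2}$. A large network designed for a fixed risk tolerance can lie far outside this range. Since $\pi\le U\le n^2\pi/2$, our bound recovers the classical one up to a constant for each fixed $p$, and can be smaller by a factor of order $n^p$. It does not recover the factor $1/p!$.

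Size-independent results are also known in percolation theory. Gladkov [6] proves inequalities for the ways in which three fixed nodes can be separated. Easo, Severo and Tassion [4] prove a converse to the union bound over cutsets in infinite graphs, at the price of changing the failure probability.

Table 1 compares two networks in which every edge fails with probability $x/n$. The classical bound is tight for the cycle and says nothing about the star. Our result shows that no network has a worse exponent than the cycle.

| Network | $U$ | Probability of at least 3 components | $n^2\pi$ |
|---|---|---|---|
| Star | $x$ | $U^2/2$ | $\infty$ |
| Cycle | $x^2/2$ | $(2U)^{3/2}/6$ | $x^2$ |

Table 1: Leading terms as $n\to\infty$ and then $x\to0$.

The proof replaces each edge by two independent arcs, a device due to Ball [1] and McDiarmid [14]. In the resulting digraph, disjoint node sets become sink components independently. This fact underlies the cluster-popping algorithm of Gorodezky and Pak [7] and its analysis by Guo and Jerrum [8], and it makes the number of sinks easy to bound. Our main work is to bound the number of undirected components in terms of the number of sinks. We also borrow three familiar ideas: a variance estimate in the spirit of [2], the Cauchy–Schwarz inequality applied after exploring one component as in [6], and the uncrossing of cuts as in [3].

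**Outline.** Section 2 states the main theorem and introduces the directed model. Section 3 bounds the expected number of pairs of sinks from below, and Section 4 uses this to prove the main theorem. Section 5 gives consequences for the design problem.

## 2 The number of components under independent failures

A *network* is a finite undirected graph $G=(V,E)$, with $V\neq\emptyset$ and parallel edges allowed, in which each edge $e$ fails independently with probability $\rho_e\in[0,1]$. For nonempty $S\subseteq V$, let $\kappa(S)$ be the number of components left by the surviving edges of the induced network $G[S]$. Define

$$U(S):=\mathbb P\{\kappa(S)\ge2\},\qquad R(S):=1-U(S).$$

We omit the argument when $S=V$.

**Theorem 1.** *There is an absolute constant $K$ such that every network satisfies*

$$\mathbb P\{\kappa\ge p\}\le(KU)^{p/2}\qquad\text{for all integers }p\ge2.$$

The proof is completed in Section 4. We first note that the exponent cannot be increased.

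**Proposition 2.** *For $p\ge3$, the cycle on $p$ nodes with $\rho_e=\rho$ for all $e$ has $\mathbb P\{\kappa\ge p\}=\rho^p$ and $U\le p^2\rho^2/2$.*

*Proof.* There are $p$ components exactly when all edges fail, and disconnection requires two failures. □

For disjoint $S,T\subseteq V$, let $b(S,T)$ be the product of $\rho_e$ over the edges between $S$ and $T$, and put $b(S):=b(S,V\setminus S)$. For nonempty $T$, let $\bar\kappa(T)$ be the number of components of the surviving graph that are disjoint from $T$, and put $\bar U(T):=\mathbb P\{\bar\kappa(T)\ge1\}$. At most $\kappa(T)$ components meet $T$, and $\bar\kappa(T)$ does not depend on the edges inside $T$. Hence

$$\kappa\le\kappa(T)+\bar\kappa(T),\qquad\text{with }\kappa(T)\text{ and }\bar\kappa(T)\text{ independent.}\tag{2}$$

### 2.1 A directed model

Replace each edge $e$ by two opposite arcs, each failing independently with probability $\rho_e$, and let $D$ be the surviving digraph. A node set is *closed* if no arc of $D$ leaves it. A *sink* is a nonempty set that is closed and strongly connected, and a *source* is a sink of the reversed digraph. Distinct sinks are disjoint, and every nonempty closed set contains a sink.

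For nonempty $T\subseteq V$, let $W_T$ be the set of nodes with no path to $T$ in $D$. This set is closed. We write $W_r$ when $T=\{r\}$.

**Proposition 3** ([1, 14])**.** *The set $W_T$ has the same distribution as the union of the undirected components disjoint from $T$. In either model, conditioning on this set being $W$ does not change the distribution of the edges or arcs inside $W$.*

*Proof.* Start from $T$, and repeatedly test an untested edge between the current set and an outside node, adding the node if the edge survives. In the directed model, test the arc pointing into the current set. Each edge is tested at most once, so the two searches have the same distribution. Neither tests anything inside the set of nodes that remain outside. □

In particular, $\mathbb P\{W_T\ne\emptyset\}=\bar U(T)$, $\mathbb P\{W_r\neq\emptyset\}=U$, and

$$\mathbb P\{W_r=S\}=b(S)R(V\setminus S)\qquad\text{if }r\notin S.\tag{3}$$

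Let $\sigma(B)$ be the probability that $B$ is a sink. In $D[B]$, a given node is reached by all nodes with probability $R(B)$. By symmetry it reaches all nodes with the same probability. Thus $\sigma(B)\ge b(B)(1-2U(B))$, and

$$b(B)\le2\sigma(B)\qquad\text{if }U(B)\le1/4.\tag{4}$$

Let $X(S)$ be the number of sinks of the induced digraph $D[S]$. With $(x)_j=x(x-1)\cdots(x-j+1)$, define

$$Y_j(S):=\mathbb E\big[(X(S))_j\big],\qquad\xi(S):=\mathbb E\big[X(S);\,X(S)\ge2\big].$$

Here $\mathbb E[\,\cdot\,;\mathcal A]$ denotes the expectation restricted to the event $\mathcal A$. The functions $R,U,Y_j,\xi$, and the functions $Z,\Psi$ of Section 4, are defined to be zero on the empty set.

Whether $B$ is a sink depends only on the arcs with tail in $B$. Therefore

$$Y_j=\sum_{(B_1,\dots,B_j)}\sigma(B_1)\cdots\sigma(B_j),\qquad\xi=\sum_{B\neq\emptyset}\sigma(B)\bar U(B),\tag{5}$$

where the first sum is over ordered tuples of disjoint nonempty sets. Let $\bar Y_j(T)$ be the same sum restricted to sets disjoint from $T$. The sinks of $D$ disjoint from $T$ are exactly the sinks of $D[W_T]$, so Proposition 3 gives

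$$\bar Y_j(T)=\mathbb E\,Y_j(W_T)\le Y_j,\qquad\mathbb E\,\xi(W_T)\le\xi\le Y_2.\tag{6}$$

**Proposition 4.** *Suppose $U\le1/6$, and let $r\in V$. Then:*

*(a) $\mathbb E\,Y_j(W_r)\le(2U)^j$ for all $j\ge1$;*

*(b) $Y_2\le8U^2$;*

*(c) $\sum_S b(S)Y_2(S)\le6Y_2$, where the sum is over nonempty $S\subsetneq V$ with $U(V\setminus S)\le1/4$.*

*Proof.* (a) Let $s=\bar Y_1(\{r\})$, so that $\bar Y_j(\{r\})\le s^j$. The number of sinks that miss $r$ has mean $s$ and second moment at most $s+s^2$. It is positive with probability $U$. The Cauchy–Schwarz inequality gives $U\ge s/(1+s)$, and so $s\le2U$.

(b) If $r$ lies in a sink other than $V$, then $r$ does not reach every node. These sinks therefore have total probability at most $U$. By (5), $Y_2\le s^2+2Us\le8U^2$.

(c) For each $S$ in the sum, $V\setminus S$ is a source with probability at least $b(S)/2$, by (4) and symmetry. This event is independent of $D[S]$. It makes $S$ closed, so that $X(S)\le X$. The sum is thus at most $2\,\mathbb E[X'\cdot(X)_2]$, where $X'$ is the number of sources. Since $X'$ and $X$ have the same distribution, the rearrangement inequality gives

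$$\mathbb E[X'\cdot(X)_2]\le\mathbb E[X\cdot(X)_2]=Y_3+2Y_2.$$

Among three disjoint sets, at least one misses $r$. Hence $Y_3\le3sY_2\le Y_2$. □

## 3 Unreliable networks have two sinks

In this section we show that Proposition 4(b) can be reversed up to an absolute constant. We begin with networks whose unreliability is bounded away from zero.

### 3.1 A bound for constant unreliability

**Proposition 5.** *For every network there is a probability measure $\nu$ on $V$ such that, for all nonempty $W\subseteq V$,*

$$R(W)\big(1-\bar U(W)\big)^2\le R^2+RU\,\nu(W).$$

*Proof.* Let $f$ be the indicator of $\{\kappa=1\}$, with Efron–Stein decomposition $f=\sum_{F\subseteq E}f_F$ [5]. The functions $f_F$ are orthogonal, $f_\emptyset=R$, and the conditional expectation of $f$ given the edges in $E'\subseteq E$ is $\sum_{F\subseteq E'}f_F$.

For each nonempty $F$, place mass $\mathbb Ef_F^2$ on one endpoint of one edge of $F$. The total mass is $\operatorname{Var}f=RU$, so the resulting measure can be written as $RU\nu$. If $f^W$ is the conditional expectation of $f$ given the edges inside $W$, then

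$$\mathbb E\big[(f^W)^2\big]\le R^2+RU\nu(W).$$

By (2), $f^W\ge1-\bar U(W)$ whenever $\kappa(W)=1$, which has probability $R(W)$. □

The next proposition says that, if two sinks are unlikely, then deleting a component of a disconnected outcome leaves a network that is on average less reliable than $G$.

**Proposition 6.** *Let $0<\theta\le1/2$. If $U\ge\theta$ and $\xi\le\theta^3/768$, then*

$$\mathbb P\{\kappa=2\}\le(1-\theta/4)\,UR.$$

*Proof.* Put $\tau=\theta/24$. Call a set $W$ *light* if $W=\emptyset$ or $\bar U(W)>\tau$. Subsets of light sets are light. Let $\alpha$ be the probability that some nonempty light set is closed in $D$. Such a set contains a light sink, so (5) gives $\alpha\le\xi/\tau\le\theta^2/32$.

Fix $r\in V$. The events "$W_r$ is light" and "no nonempty light set is closed" are both preserved by adding arcs. Together they force $W_r=\emptyset$. Increasing events are positively correlated by Harris's inequality [10], so $(1-\alpha)\,\mathbb P\{W_r\text{ is light}\}\le R$. Since $\mathbb P\{W_r=\emptyset\}=R$, it follows that

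$$\mathbb P\{W_r\text{ is light and nonempty}\}\le2\alpha R.\tag{7}$$

Now draw $r$ from the measure $\nu$ of Proposition 5, independently of the failures. Let $W$ be the complement of the component of $r$ in the undirected model, and put $t=\mathbb P\{\kappa=2\}$. By Proposition 3,

$$\mathbb E\,R(W)=t,\qquad\mathbb E[R(W)\nu(W)]=\mathbb E[\nu(W);\,\kappa=2]\le t/2.$$

The last inequality holds because, for two components of measures $a$ and $1-a$, the mean of $\nu(W)$ over $r$ is $2a(1-a)$.

Let $y=\mathbb E[R(W);\,W\text{ is not light}]$. The Cauchy–Schwarz inequality and Proposition 5 give

$$y^2\le U\,\mathbb E[R(W)^2;\,W\text{ is not light}]\le\frac{U\,(R^2+RU/2)}{(1-\tau)^2}\,t=Mt,$$

where $M:=UR(1-U/2)/(1-\tau)^2$. By (7), $t\le y+2\alpha R\le(M+t)/2+2\alpha R$. Using $(1-\tau)^{-2}\le1+\theta/8$ and $U\ge\theta$, we obtain

$$t\le M+4\alpha R\le UR\big[(1-\theta/2)(1+\theta/8)+\theta/8\big]\le(1-\theta/4)UR.\qquad\square$$

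**Proposition 7.** *For every $\theta\in(0,1]$ there is $g(\theta)>0$ such that every network with $U\ge\theta$ has $Y_2\ge\xi\ge g(\theta)$.*

*Proof.* Fix $0<\theta\le1/2$. Put $\eta=\theta^3/768$, $k=4/\theta^2$, and

$$\varphi(z)=\max\Big\{0,\ 1-\frac z{1-\theta}\Big\}^k.$$

The function $\varphi$ is convex, nonincreasing, and at most one on $[0,1]$. We prove by induction on $|V|$ that every network satisfies $\xi\ge\eta\varphi(R)$. This yields the proposition with $g(2\theta)=\eta\theta^k$.

The claim is immediate if $\xi\ge\eta$ or $U\le\theta$, and the latter includes the case $|V|=1$. Otherwise, fix $r\in V$. By Proposition 6, the mean of $R(W_r)$ given $W_r\ne\emptyset$ is $\mathbb P\{\kappa=2\}/U\le(1-\theta/4)R$. By (6), the induction hypothesis and Jensen's inequality,

$$\xi\ge\mathbb E\,\xi(W_r)\ge\eta\,U\,\varphi\big((1-\theta/4)R\big).$$

Finally, since $R<1-\theta$,

$$\frac{\varphi((1-\theta/4)R)}{\varphi(R)}\ge\Big(1+\frac{\theta R}4\Big)^k\ge1+\frac R\theta\ge1+\frac RU=\frac1U.\qquad\square$$

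### 3.2 A quadratic bound

**Definition 8.** *A partition of $V$ into two nonempty sides is $\theta$-good if each side $S$ has $U(S)\le\theta$. A disconnected outcome is $\theta$-clean if it has exactly two components and they form a $\theta$-good partition.*

**Proposition 9.** *For all $\beta,\theta\in(0,1/4]$ there is $u(\beta,\theta)\in(0,1/6]$ such that, in every network with $U\le u(\beta,\theta)$, the disconnected outcomes that are not $\theta$-clean have probability at most $\beta U$.*

*Proof.* Assume $U\le1/6$ and put $\theta'=\min\{\theta,\beta/2\}$. Let $W$ be the complement of the component of a fixed node $r$. In a disconnected outcome that is not $\theta$-clean, $W$ is nonempty and one of the following holds.

- $U(W)>\theta'$. By Propositions 7 and 4(a), this has probability at most $4U^2/g(\theta')$.
- $U(W)\le\theta'$ and $\kappa(W)\ge2$. By Proposition 3, this has probability at most $\beta U/2$.
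- $U(W)\le\theta'$ and $U(V\setminus W)>\theta$. The component of $r$ equals $S$ with probability at most $b(S)$. By Propositions 7 and 4(b,c), this case has probability at most $6Y_2/g(\theta)\le48U^2/g(\theta)$.

The sum is at most $\beta U$ once $U$ is small enough in terms of $\beta$ and $\theta$. □

Let $\mathcal G$ be the set of unordered $\theta$-good partitions, and let $\mathcal S$ be the set of their sides. If $\theta\le1/4$ and $U\le u(1/4,\theta)$, then

$$\sum_{\{S,V\setminus S\}\in\mathcal G}b(S)\ge\frac U2,\qquad\sum_{S\in\mathcal S}b(S)\bar U(S)\le2Y_2.\tag{8}$$

Indeed, the first sum is at least the probability of a $\theta$-clean outcome. The second is at most $2\xi$, by (4) and (5).

**Theorem 10.** *There is an absolute constant $\gamma\in(0,1)$ such that every network satisfies $Y_2\ge\gamma U^2$.*

*Proof.* Put $\beta=1/24$, $\theta=u(\beta,1/4)$, $u_1=u(1/4,\theta)$ and $\gamma=\min\{1/40,\,g(u_1)\}$. We use induction on $|V|$. The case $U=0$ is trivial, and Proposition 7 covers $U\ge u_1$. So assume $0<U<u_1$.

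For each $\{S,T\}\in\mathcal G$, we divide the disconnected outcomes into three classes. We bound the probability of each class, multiplied by $b(S)$ and summed over $\mathcal G$.

(i) *Some component is disjoint from $S$ or from $T$.* The probability is at most $\bar U(S)+\bar U(T)$. By (8), the total is at most $2Y_2$.

In the remaining outcomes every component meets both sides, so $\kappa(S),\kappa(T)\ge\kappa\ge2$.

(ii) *The outcome in $G[S]$ or in $G[T]$ is not $\tfrac14$-clean.* These two networks are independent. By Proposition 9 and the induction hypothesis, the probability is at most

$$2\beta\,U(S)U(T)\le\frac\beta\gamma\big(Y_2(S)+Y_2(T)\big).$$

By Proposition 4(c), the total is at most $6\beta Y_2/\gamma$.

(iii) *Both outcomes are $\tfrac14$-clean.* Then $\kappa=2$. Label the components in $G[S]$ as $V_1,V_2$ and those in $G[T]$ as $V_3,V_4$, so that the components in $G$ are $V_1\cup V_4$ and $V_2\cup V_3$. Write $b_{ij}=b(V_i,V_j)$. A given tuple $(V_1,\dots,V_4)$ occurs with probability at most $b_{12}b_{34}b_{13}b_{24}R(V_2)R(V_4)$. Multiplying by $b(S)=b_{13}b_{14}b_{23}b_{24}$ and using (4), we get

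$$b(V_1)\,b(V_3)\,b_{24}^2\,R(V_2)R(V_4)\le4\,\sigma(V_1)\sigma(V_3)\cdot b_{24}R(V_2)R(V_4).$$

The factor $b_{24}R(V_2)R(V_4)$ is the probability that $V_2$ and $V_4$ are the components in $G[V\setminus(V_1\cup V_3)]$. For fixed $(V_1,V_3)$, its sum over ordered pairs $(V_2,V_4)$ is therefore at most two. By (5), the total is at most $8Y_2$.

For each partition, the three classes together have probability $U$. Hence (8) gives

$$\frac{U^2}2\le\Big(10+\frac1{4\gamma}\Big)Y_2\le\frac{Y_2}{2\gamma}.\qquad\square$$

## 4 Bounding components by sinks

We now pass from two components to any number. Given $q\ge1$ and $\lambda>0$, define

$$Z(S):=\mathbb E\,q^{\kappa(S)},\qquad\Psi(S):=\sum_{j\ge1}\frac{\lambda^j}{j^2}Y_j(S).$$

For nonempty $T$, put $\bar Z(T):=\mathbb E\,Z(W_T)$ and $\bar\Psi(T):=\mathbb E\,\Psi(W_T)$. By Proposition 3 and (6),

$$\bar Z(T)=\mathbb E\big[q^{\bar\kappa(T)};\,\bar\kappa(T)\ge1\big],\qquad\bar\Psi(T)=\sum_{j\ge1}\frac{\lambda^j}{j^2}\bar Y_j(T)\le\Psi.$$

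The weights $1/j^2$ allow us to combine the sinks inside and outside a closed set while losing only a constant factor.

**Proposition 11.** *The following inequalities hold, with sums over nonempty $S\subsetneq V$:*

*(a) $\sum_S\sigma(S)\bar\Psi(S)\le4\Psi/\lambda$;*

*(b) $\sum_S\mathbb P\{W_T=S\}\,\Psi(S)\bar\Psi(S)\le14\Psi$ for every nonempty $T\subseteq V$;*

*(c) $\sum_Sb(S)R(V\setminus S)\,\Psi(S)\bar\Psi(S)\le14\Psi$.*

*Proof.* Part (a) follows from $\sum_S\sigma(S)\bar Y_j(S)=Y_{j+1}$ and $(j+1)^2\le4j^2$.

For (b) and (c), let $a(S)$ be the coefficient of $\Psi(S)\bar\Psi(S)$. We claim that for every nonempty $B\subseteq V$ and every $i\ge1$,

$$\sum_{S:\,S\cap B=\emptyset}a(S)Y_i(S)\le\bar Y_i(B).\tag{9}$$

In (b), the left side equals $\mathbb E[(X(W_T))_i;\,W_T\cap B=\emptyset]$. On this event every sink of $D[W_T]$ is a sink of $D$ disjoint from $B$, which proves (9). In (c), choose $r\in B$. By (3), $a(S)=\mathbb P\{W_r=S\}$ for all $S$ disjoint from $B$, so the same argument applies.

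Apply (9) with $B=B_1\cup\dots\cup B_j$, multiply by $\sigma(B_1)\cdots\sigma(B_j)$, and sum over ordered tuples of disjoint nonempty sets. This gives

$$\sum_Sa(S)Y_i(S)\bar Y_j(S)\le Y_{i+j}\qquad(i,j\ge1).$$

The result follows because $\sum_{i+j=k}(ij)^{-2}\le8k^{-2}\sum_{i\ge1}i^{-2}\le14k^{-2}$. □

**Theorem 12.** *There are absolute constants $\Lambda\ge A\ge3$ such that, for every network and every $q\ge1$, the choice $\lambda=\Lambda q^2$ gives*

$$AZ^2\le\Psi.$$

*Proof.* With $\gamma$ from Theorem 10, define in turn

$$\beta=\frac{\sqrt\gamma}{80},\qquad\theta=u(\beta,1/4),\qquad u_2=u(1/4,\theta),\qquad h=\frac{g(u_2)}{1+g(u_2)},$$

$$A=\max\{176^2,\ 36/h\},\qquad\Lambda=16A/\gamma.$$

We use induction on $|V|$. If $U=0$, which includes $|V|=1$, then $Z=q$ and $\Psi\ge\lambda Y_1\ge Aq^2$. So assume $U>0$. For nonempty $T$, the set $W_T$ is a proper subset of $V$. The Cauchy–Schwarz inequality and the induction hypothesis therefore give

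$$A\bar Z(T)^2\le\bar U(T)\bar\Psi(T).\tag{10}$$

*Case 1: $U\ge u_2$.* Choose a nonempty set $B$ with probability $\sigma(B)/Y_1$, independently of $D$, and let $W=W_B$. By (5), the inequality $Y_1\le1+\xi$, and Proposition 7,

$$\mathbb P\{W\ne\emptyset\}=\xi/Y_1\ge h.$$

If $W\neq\emptyset$, then (2) gives $Z\le Z(W)(1+\bar Z(W))$. By the induction hypothesis and (10),

$$Z^2\le\frac{2\Psi(W)}A+\frac{2\Psi(W)\bar\Psi(W)}{A^2}.$$

Take expectations on the event $W\ne\emptyset$. Using $Y_1\ge1$ and Proposition 11(a,b), we obtain

$$hZ^2\le\frac{8\Psi}{A\lambda}+\frac{28\Psi}{A^2}\le\frac{36\Psi}{A^2}\le\frac{h\Psi}A.$$

*Case 2: $U<u_2$.* Fix $r\in V$, and write each $\theta$-good partition as $\{S,T\}$ with $r\in S$. We claim that

$$Z\le q+q^2U+Z(S)\bar Z(S)+Z(T)\bar Z(T)+\beta\,U(S)Z(T).\tag{11}$$

Outcomes with $\kappa\le2$ contribute at most $q+q^2U$ to $Z$. By (2), outcomes with a component disjoint from $S$ contribute at most $Z(S)\bar Z(S)$, and likewise for $T$. In all other outcomes, $\kappa\ge3$ and every component meets both sides. Then $\kappa(S)\ge3$ and $\kappa\le\kappa(T)$. By independence, these outcomes contribute at most $\mathbb P\{\kappa(S)\ge3\}Z(T)$. Proposition 9 gives $\mathbb P\{\kappa(S)\ge3\}\le\beta U(S)$, which proves (11).

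We average (11) over $\mathcal G$ with weights $b(S)$. For the third and fourth terms together, the induction hypothesis, (10) and the Cauchy–Schwarz inequality give

$$\sum_{S\in\mathcal S}b(S)Z(S)\bar Z(S)\le\frac1A\Big(\sum_{S\in\mathcal S}b(S)\bar U(S)\Big)^{1/2}\Big(\sum_{S\in\mathcal S}b(S)\Psi(S)\bar\Psi(S)\Big)^{1/2}\le\frac{22\,U\sqrt\Psi}A.$$

Here the first sum in parentheses is at most $16U^2$, by (8) and Proposition 4(b). The second is at most $28\Psi$, by Proposition 11(c) and $R(V\setminus S)\ge1/2$.

For the last term, Theorem 10 and Proposition 4(b,c) give

$$\sum_{\mathcal G}b(S)U(S)^2\le\frac{6Y_2}\gamma\le\frac{48U^2}\gamma.$$

Also, (3) gives $b(S)\le2\,\mathbb P\{W_r=T\}$. By the induction hypothesis, $\sum_{\mathcal G}b(S)Z(T)^2\le2\bar\Psi(\{r\})/A\le2\Psi/A$. The Cauchy–Schwarz inequality now yields

$$\sum_{\mathcal G}b(S)U(S)Z(T)\le10\,U\sqrt{\Psi/(\gamma A)}.$$

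For the first two terms of (11), we use $\Psi\ge\lambda=\Lambda q^2$ and $\Psi\ge\lambda^2Y_2/4\ge\gamma\Lambda^2q^4U^2/4$. The weights sum to at least $U/2$ by (8), so altogether

$$\frac Z{\sqrt\Psi}\le\frac1{\sqrt\Lambda}+\frac2{\Lambda\sqrt\gamma}+\frac{44}A+\frac{20\beta}{\sqrt{\gamma A}}.$$

By the choice of constants, each of the four terms is at most $1/(4\sqrt A)$. □

*Proof of Theorem 1.* Put $K=2\Lambda$. The statement is trivial if $U=0$ or $U\ge1/K$. Otherwise $U<1/6$. Take $q=(KU)^{-1/2}\ge1$, so that $\lambda=1/(2U)$, and fix $r\in V$. Theorem 12, applied to $G[W_r]$, and Proposition 4(a) give

$$\mathbb E\big[Z(W_r)^2\big]\le\frac1A\sum_{j\ge1}\frac{(2U\lambda)^j}{j^2}\le1.$$

Since $W_r\neq\emptyset$ with probability $U$, Proposition 3 and the Cauchy–Schwarz inequality give

$$\mathbb E[q^{\kappa-1};\,\kappa\ge2]=\mathbb E\,Z(W_r)\le\sqrt U.$$

By Markov's inequality, $\mathbb P\{\kappa\ge p\}\le\sqrt U\,(KU)^{(p-1)/2}\le(KU)^{p/2}$. □

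## 5 Consequences for chance-constrained network design

In this section, probabilities refer to the underlying distribution of independent failures, not to a sample of scenarios. Applying Theorem 1 to the network $(V,E\setminus C)$ answers the question posed in Section 1.

**Corollary 13.** *If edges fail independently, then every probabilistic $p$-cut $C$, with $p\ge2$, satisfies $\mathbb P(F_2^C)>\epsilon^{2/p}/K$.*

*Proof.* We have $\epsilon<\mathbb P(F_p^C)\le(K\,\mathbb P(F_2^C))^{p/2}$. □

Thus the right-hand side of (1) exceeds one only if deleting $C$ raises the risk to more than $\epsilon^{-1/3}/K$ times the tolerance. The exponent in the corollary is best possible. For $p\ge3$ and $0<\epsilon<1/2$, let $(V,E\setminus C)$ be the cycle of Proposition 2 with $\rho=(2\epsilon)^{1/p}$. Then $p(C)=p$ and $\mathbb P(F_2^C)\le p^2\epsilon^{2/p}$.

Connectivity is a joint requirement on $2^{n-1}-1$ cuts. The Bonferroni approximation of a joint chance constraint (see, e.g., [15]) bounds the sum of the individual violation probabilities. For a design $Q\subseteq E$, this sum is

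$$\Phi(Q):=\sum_{\{S,V\setminus S\}}\ \prod_{e\in Q\cap\delta(S)}\rho_e,$$

where the sum is over partitions of $V$ into two nonempty sides and $\delta(S)$ is the set of edges between them. Let $U_Q$ be the probability that the network $(V,Q)$ is disconnected.

**Corollary 14.** *Suppose edges fail independently and $\epsilon\le1/(16K)$. Then every $Q\subseteq E$ satisfies*

$$\Phi(Q)\le\epsilon\quad\Longrightarrow\quad U_Q\le\epsilon\quad\Longrightarrow\quad\Phi(Q)\le\epsilon+4(K\epsilon)^{3/2}.$$

*Proof.* An outcome of $(V,Q)$ with $\kappa$ components has $2^{\kappa-1}-1$ failed cuts. Hence

$$\Phi(Q)=U_Q+\sum_{p\ge3}2^{p-2}\,\mathbb P\{\kappa\ge p\}.$$

This proves the first implication. If $U_Q\le\epsilon$, Theorem 1 bounds the last sum by $\frac14\sum_{p\ge3}(2\sqrt{K\epsilon})^p\le4(K\epsilon)^{3/2}$. □

The triangle shows that the exponent $3/2$ cannot be improved. When all $\rho_e$ are positive, $\Phi$ extends to the convex function $\sum\prod_{e\in\delta(S)}\rho_e^{x_e}$ of the design variables. For small $\epsilon$, the chance constraint therefore lies between two convex constraints that use no scenario variables. Their tolerances differ by a factor $1+O(\sqrt\epsilon)$, however large the graph is.

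## 6 Concluding Remarks

We showed that, under independent edge failures, a small probability of disconnection controls the whole tail of the number of components, with the exponents of the cycle. In particular, a network that is disconnected with probability $U>0$ has exactly two components with conditional probability $1-O(\sqrt U)$.

The constant $K$ inherits the very weak bounds of Proposition 7. Our results therefore give no numerical guarantee at a tolerance such as $\epsilon=0.05$, and finding a practical constant remains open.

Long cycles suggest a precise form of the bound. If $N$ is a Poisson variable with $\mathbb P\{N\ge2\}=U$, is it always true that $\mathbb P\{\kappa\ge p\}\le\mathbb P\{N\ge p\}$ for all $p\ge2$? We have not proved this. It would determine the best constants and restore the factor $1/p!$ of the classical bound.

## References

[1] Ball, M.O.: Complexity of network reliability computations. Networks **10**, 153–165 (1980)

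[2] Benjamini, I., Kalai, G., Schramm, O.: Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS **90**, 5–43 (1999)

[3] Dinitz, E.A., Karzanov, A.V., Lomonosov, M.V.: On the structure of a family of minimal weighted cuts in a graph. In: Studies in Discrete Optimization, pp. 290–306. Nauka, Moscow (1976)

[4] Easo, P., Severo, F., Tassion, V.: Counting minimal cutsets and $p_c<1$. arXiv:2410.04539 (2024)

[5] Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Statist. **9**, 586–596 (1981)

[6] Gladkov, N.: Percolation inequalities and decision trees. arXiv:2408.08457 (2024)

[7] Gorodezky, I., Pak, I.: Generalized loop-erased random walks and approximate reachability. Random Structures Algorithms **44**, 201–223 (2014)

[8] Guo, H., Jerrum, M.: A polynomial-time approximation algorithm for all-terminal network reliability. SIAM J. Comput. **48**, 964–978 (2019)

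[9] Harris, D.G., Srinivasan, A.: Improved bounds and algorithms for graph cuts and network reliability. Random Structures Algorithms **52**, 74–135 (2018). Numbering follows arXiv:1602.08730

[10] Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)

[11] Karger, D.R.: A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. SIAM J. Comput. **29**, 492–514 (1999)

[12] Karger, D.R.: A phase transition and a quadratic time unbiased estimator for network reliability. In: STOC 2020, pp. 485–495 (2020)

[13] Lomonosov, M.V., Polesskii, V.P.: Lower bound of network reliability. Problems Inform. Transmission **8**, 118–123 (1972)

[14] McDiarmid, C.: General percolation and random graphs. Adv. Appl. Probab. **13**, 40–60 (1981)

[15] Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)

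[16] Song, Y., Luedtke, J.R.: Branch-and-cut approaches for chance-constrained formulations of reliable network design problems. Math. Program. Comput. **5**, 397–432 (2013)
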